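# The Complexity of Quantitative Synthesis for Concurrent Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial-program resolution asks for a safe completion of a nondeterministic concurrent program whose long-run average cost, measured by a weighted automaton, is minimal. Černý, Chatterjee, Henzinger, Radhakrishna and Singh introduced the problem and stated that it is NEXP-complete. We lower the upper bound and determine the exact complexity. For programs whose locations and transitions are listed explicitly, the problem is PSPACE-complete under nondeterministic schedulers. Under probabilistic schedulers it is EXP-complete, and PSPACE-complete if the program has no inputs. The earlier hardness claim therefore fails unless EXP = NEXP. We then show that the problem does become NEXP-complete when choices may depend on data. Finally, we prove a dichotomy for nonterminating programs under memoryless schedulers when choices see the whole program state. For every fixed strongly connected performance automaton, the problem is EXP-complete if the automaton is equivalent in the long run to a list of prices for actions, and NEXP-complete otherwise. One upper bound in the dichotomy uses a recent preprint on stochastic games.

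## 1 Introduction

In partial-program synthesis, a programmer leaves some decisions open, such as which lock to take, and a synthesizer makes them. Černý et al. [5] made this approach quantitative. They describe the architecture by a weighted automaton and ask for a safe program of least average cost. Their main theorem [5, Theorem 5] states that the decision problem is NEXP-complete for nondeterministic and for probabilistic schedulers. We replace this bound by smaller, tight ones, and we identify what has to be added to the problem to make it NEXP-hard.

**Motivating examples.** *Example 1.* A thread accesses a buffer and may take either a global lock or a lock on one cell. In [5] this decision is made once for each control location, so a solution is a short list of bits. If the decision may depend on a $k$-bit cell index, a solution is a table with $2^k$ entries. We shall see that NEXP-hardness comes from such tables.

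*Example 2.* A cache holds one of two addresses $a,b$. An access costs 0 if its address is cached. Otherwise it costs 1 and replaces the cached address. Repeating $a$ is free in the long run, and so is repeating $b$, but alternating them is not. No list of prices for $a$ and $b$ has this behavior. We show that this two-state model makes synthesis NEXP-hard even if choices see the entire program state.

**Results.** Table 1 lists our completeness results. The first row concerns the problem of [5]. The lower bounds in the first two rows hold for every fixed strongly connected automaton with two different cycle means, and they need no safety condition. They apply even to distinguishing the least mean cost that the automaton permits from the greatest.

| A choice may depend on | Nondeterministic scheduler | Probabilistic, no inputs | Probabilistic |
|---|---|---|---|
| its location only (Theorem 1) | PSPACE | PSPACE | EXP |
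| declared variables (Theorem 2) | NEXP | NEXP | NEXP |
| the program state, $W$ additive (Theorem 3) | EXP | EXP | EXP* |
| the program state, $W$ not additive (Theorem 3) | NEXP | NEXP | NEXP |

**Table 1.** In the last two rows the automaton $W$ is fixed and strongly connected, the scheduler is memoryless, and programs do not terminate. *Additive* means that cycle costs are sums of letter prices. The starred upper bound uses the preprint [14]; without it we obtain NEXP ∩ coNEXP.

**Techniques.** The first row rests on the fact that a partial program allows only singly exponentially many programs. The main technical work is in the last row. There the only hidden information is the state of a fixed automaton, and this state has no influence on the program. We show that every strongly connected automaton that is not additive can nevertheless check whether two bits agree, when the program forgets the first bit before it produces the second.

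**Related work.** The model is that of [5]. Later work optimizes lock placement with constraint solvers and measured performance models [6]. We know of no work that revisits the NEXP bound.

Section 3 adapts methods from probabilistic planning. Littman, Goldsmith and Mundhenk [13] obtain PSPACE bounds by guessing a small plan and evaluating a succinct Markov chain. Littman [12] and Rintanen [17] prove EXP-hardness for succinct Markov decision processes (MDPs) by letting chance play one side of a game. Extracting coin tosses from a random scheduler is familiar from population protocols [1].

Limited observation is a known source of NEXP-hardness [3]. Finding memoryless strategies is NP-hard under partial observation [11,5] and with several mean-payoff objectives [18], and our reductions use the clause-and-variable pattern of [5]. Those reductions design the hidden state or the weights to suit the instance, whereas Theorem 3 must work with an arbitrary fixed automaton. Gimbert and Zielonka [9] characterize the payoffs for which memoryless strategies are optimal. Our question is how hard it is to find the best memoryless strategy.

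## 2 The Synthesis Problem

### 2.1 Partial programs

*Threads.* A partial program is a finite set of threads over local, shared and input variables with finite domains. A thread has a list of control locations and a list of transitions. Each transition has a guard, a simultaneous assignment, and a label from an alphabet $\Sigma$ of actions. Any letter may label any transition.

A *program state* consists of the locations of all threads and the values of all variables. A thread is *active* if some value of its inputs enables one of its transitions.

*Resolutions.* A location is a *choice* if some valuation enables several of its transitions. A *resolution* keeps a subset of the transitions at each choice. Every valuation that enabled some transition there must enable exactly one kept transition. The result is a *program*.

### 2.2 Performance automata

A performance automaton $W$ is a complete deterministic automaton over $\Sigma$ with states $Q$, initial state $q_0$, and rational transition costs. We write $q\cdot w$ for the state reached from $q$ on the word $w$, and $c(q,w)$ for the total cost of this run. The *mean cost* of an infinite run is the limit superior of its average cost per step.

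Let $\mu^-$ and $\mu^+$ be the least and greatest mean of a cycle of $W$. Every infinite run has mean cost in $[\mu^-,\mu^+]$.

We call $W$ *additive* if there is $\ell:\Sigma\to\mathbb Q$ such that
$$c(q,a_1\cdots a_k)=\ell(a_1)+\dots+\ell(a_k)\quad\text{whenever }q\cdot a_1\cdots a_k=q .$$
The automaton of Example 2 is strongly connected and not additive.

### 2.3 The resolution problem

*Schedulers.* A scheduler has finitely many memory states. Given its memory state and the set of active threads, it selects an active thread and a new memory state. It does so either nondeterministically or with rational probabilities. It is *memoryless* if it has one memory state. It is *fair* if every active thread can always be selected, with positive probability in the probabilistic case.

*Values.* A *configuration* consists of a program state, a scheduler state and a state of $W$. In one step the scheduler selects a thread, the environment sets that thread's inputs so that a transition is enabled, the transition fires, and $W$ reads its label. If no thread is active, the initial configuration is restored at no cost.

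The safety condition is a formula that defines the *bad* program states. A program has value $\infty$ if a bad state is reachable. Otherwise its value is the supremum of the expected mean cost over all policies for the inputs and the nondeterministic scheduling decisions. The value of a partial program is the least value of a resolution, or $\infty$ if there is none.

The *resolution problem* asks whether this value is at most a given rational $\lambda$. We distinguish three regimes:

- **Nd:** nondeterministic schedulers;
- **Pr₀:** probabilistic schedulers and no input variables;
- **Pr:** probabilistic schedulers, with inputs allowed.

*Encoding.* Let $n$ be the length of the instance. Variable values have polynomially many bits, and guards, assignments and scheduler moves can be evaluated in polynomial time. There are thus $2^{\mathrm{poly}(n)}$ configurations, as in [5, Theorem 2].

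In [5], scheduling counts as a separate step. Inserting such cost-free steps halves the values in our lower bounds and does not affect the arguments for our upper bounds.

We call an instance *plain* if it has no bad states, some thread is always active, and it has either one thread or two threads that share only a binary semaphore. Plain instances have neither deadlocks nor data races.

## 3 Complexity of Partial-Program Resolution

**Theorem 1.**

*(a) The resolution problem is PSPACE-complete in regimes Nd and Pr₀, and EXP-complete in regime Pr. An optimal resolution, if one exists, can be computed within the same bounds.*

*(b) Fix a strongly connected $W$ with $\mu^-<\mu^+$ and a fair scheduler of the regime. Distinguishing plain instances of value $\mu^-$ from plain instances of value $\mu^+$ is hard for the class given in (a).*

We prove the upper bounds in Lemma 1 and the lower bounds in Lemma 2.

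### 3.1 Upper bounds

**Lemma 1.** *An optimal resolution can be found, and its value compared with $\lambda$, in polynomial space in regimes Nd and Pr₀, and in exponential time in regime Pr.*

*Proof.* A resolution is a subset of at most $n$ transitions. We enumerate these subsets and discard those that are not resolutions or that allow a bad state to be reached. Both tests take polynomial space: the first runs through all valuations, and the second uses Savitch's theorem. We keep the best resolution seen so far. It remains to compute and compare values of safe programs.

*Regime Pr.* The program gives an MDP of exponential size. Its value is attained by a memoryless policy and can be computed by linear programming in time polynomial in that size [8,16]. The total time is $2^n\cdot2^{\mathrm{poly}(n)}$.

*Regime Nd.* The value is the greatest mean of a reachable simple cycle in the configuration graph. It is therefore a fraction with polynomially many bits. To verify that it exceeds a given fraction, guess a reachable configuration and then, step by step, a cycle through it of at most exponential length. Store only the first and current configurations, the length and the accumulated cost. By Savitch's theorem this test is in PSPACE. Trying all candidate fractions gives the value.

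*Regime Pr₀.* The program gives a Markov chain. Let $\Pi$ be its transition matrix, $r$ the vector of expected one-step costs, and $\iota$ the unit vector of the initial configuration. Average costs in a finite chain converge almost surely, so the value is $g=\iota^{\mathsf T}\Pi^*r$, where $\Pi^*$ is the Cesàro limit of the powers of $\Pi$. Put $X(t)=(1+t)\,\mathrm{Id}-\Pi$. The Cesàro limit equals the Abel limit, so
$$g=\lim_{t\downarrow0}\;t\,\iota^{\mathsf T}X(t)^{-1}r .$$
Define the polynomials
$$F(t)=\det X(t),\qquad G(t)=\det\bigl(X(t)+r\iota^{\mathsf T}\bigr)-F(t),$$
with coefficients $F_k$ and $G_k$. The matrix determinant lemma gives $\iota^{\mathsf T}X(t)^{-1}r=G(t)/F(t)$. Let $k$ be least with $F_k\ne0$. Then $k\geq1$, because $\mathrm{Id}-\Pi$ is singular. Since the limit is finite, $g=G_{k-1}/F_k$.

Both $F$ and $F+G$ are characteristic polynomials of rational matrices. Such polynomials are computable in uniform NC [2], and hence in space polylogarithmic in the length of the matrix [4]. The same holds for subtracting, dividing and comparing fractions. Our matrices have length $2^{\mathrm{poly}(n)}$, and each of their bits can be recomputed in polynomial space when needed. So we can compare $g$ with $\lambda$, or with the value of another program, in polynomial space. □

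*Remark 1.* By Lemma 1, NEXP-hardness in regime Nd would imply PSPACE = NEXP, and in regime Pr it would imply EXP = NEXP. The reduction in [5, Theorem 5 and Fig. 4] has one choice statement for every variable of a succinctly described formula. There may be exponentially many variables, so the reduction does not run in polynomial time. A single choice inside a loop does not repair it, because that choice is resolved in the same way in every iteration. Section 4 gives a model in which the intended argument works.

### 3.2 Lower bounds

Our reductions have to compute, and to toss coins, while controlling exactly which word $W$ reads. We use the following construction throughout.

*Carriers.* Let $z=z_1\cdots z_k$ be a word with $k\ge3$. A main thread executes an instruction *with carrier $z$* as follows. An assignment, branch or choice is performed by a transition labeled $z_1$. It is followed by a chain of unguarded transitions that change no variable and spell $z_2\cdots z_k$.

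To *toss* a bit, we use a shared semaphore `sem`, initially 0, and a helper thread. The helper has one location and one transition, with guard `sem = 1`, assignment `sem := 0` and label $z_2$. The main thread sets `sem := 1` with label $z_1$. It then has two transitions:

- If `sem = 1`, it resets `sem`, sets the bit to 0, and spells $z_2\cdots z_k$.
- If `sem = 0`, it sets the bit to 1 and spells $z_3\cdots z_k$.

The second case occurs exactly when the helper has moved. In both cases the two threads together spell $z$ and leave `sem = 0`. For a fair probabilistic scheduler there is $\theta>0$ such that each outcome has probability at least $\theta$, given any history. All tosses in one program will use the same carrier. Programs without tosses have no helper.

*Escapes.* Let $W$ be strongly connected. Fix words $z^-$ and $z^+$ of length at least 3 that label cycles of means $\mu^-$ and $\mu^+$ at states $q^-$ and $q^+$. A program *runs on $z^+$* if it first spells a word leading from $q_0$ to $q^+$ and then executes instructions with carrier $z^+$. It *escapes* by spelling a word leading from $q^+$ to $q^-$ and then repeating $z^-$ forever. An execution has mean cost $\mu^-$ if it escapes and $\mu^+$ otherwise. Running on $z^-$ is defined symmetrically.

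*Machines.* Every language in EXP is accepted by an alternating polynomial-space machine [7]. We may assume that all branches halt and that every nonhalting machine configuration has two successors. For a given input string, polynomially many instructions suffice to maintain the machine configuration in local variables.

**Lemma 2.** *Theorem 1(b) holds.*

*Proof.* Let $L\in$ PSPACE and let $\xi$ be a string. A single thread without inputs runs on $z^+$ and simulates a deterministic machine for $L$ on $\xi$. It escapes if the machine accepts and idles forever otherwise. The value is $\mu^-$ if $\xi\in L$ and $\mu^+$ if not. This covers Nd and Pr₀.

Now let $L\in$ EXP. The program runs on $z^+$ and simulates an alternating machine for the complement of $L$ on $\xi$. Existential moves are read from an input bit, and universal moves are tossed. On acceptance the simulation starts again. On rejection the program escapes.

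If $\xi\notin L$, the environment can follow a winning existential strategy. Then no execution escapes, and the value is $\mu^+$.

If $\xi\in L$, the universal player has a strategy that forces rejection. Let $\tau$ bound the length of a branch. Under any policy and after any history, the tosses of the next simulation follow this strategy with probability at least $\theta^\tau$. Hence the program escapes almost surely, and the value is $\mu^-$. □

Lemmas 1 and 2 prove Theorem 1.

*Remark 2.* Let one initial choice select between the programs built for $L$ and for its complement. The two resolutions have values $\mu^-$ and $\mu^+$, and which is better determines whether $\xi\in L$. Since P ≠ EXP, no polynomial-time synthesizer in regime Pr can always avoid the worst possible cost when the best possible cost is available.

## 4 Resolution with Data-Dependent Choices

### 4.1 Views

We now give each choice a *view*, which is a set of components of the program state. A resolution keeps one subset of transitions for each valuation of the view. The requirement of Section 2.1 applies to the program states that agree with this valuation. The view is read after the inputs have been set, at no cost. Empty views give the original problem.

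**Theorem 2.** *With views, the resolution problem is NEXP-complete in all three regimes. For every fixed strongly connected $W$ with $\mu^-<\mu^+$ and every fixed fair scheduler, it is NEXP-hard to distinguish plain instances of value $\mu^-$ from those of value $\mu^+$. This holds even if the views omit only one Boolean variable.*

*Sampling clauses.* We reduce from succinct 3-SAT, which is NEXP-complete [15]. An instance is a circuit that computes the literals of a clause from its index. We write a literal as $(x,i)$; it is true when variable $x$ has value $i$.

Let the register `cl` hold three literals, a clause index, and the values of all gates in the circuit evaluations that produce these literals. A formula $\Phi(\texttt{cl})$ of polynomial size states that these data are consistent. The procedure *Sample* has two parts:

1. Fill `cl`, either by one assignment from the inputs or by tossing each bit.
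2. If $\Phi(\texttt{cl})$ fails, replace `cl` by a fixed value whose clause is a tautology.

The *input version* uses one thread and executes two instructions. It serves regimes Nd and Pr. The *toss version* has no inputs and executes $|\texttt{cl}|+1$ instructions. It serves Pr₀. All registers are initially zero.

*Proof of Theorem 2.* For the upper bound, guess a resolution, which has exponential size. Then evaluate the resulting graph or MDP in exponential time.

For the lower bound, the program runs on $z^-$ and repeats the following round.

1. Execute Sample.
2. Choose one of the three literals of `cl`, store it in `(var, sgn)`, and clear `cl`.
3. Choose `val := 0` or `val := 1`.
4. If `val` differs from `sgn`, escape. Otherwise clear all registers.

Both choices view everything except `sgn`.

If the formula has a satisfying assignment, choose a true literal in step 2 and the assigned value of `var` in step 3. No execution escapes, so the value is $\mu^-$.

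Suppose the formula is unsatisfiable, and fix a resolution. When the inputs are zero, the view in step 3 is determined by `var`. The resolution thus defines an assignment, and this assignment falsifies some clause. If that clause is sampled and the inputs are then zero, the program escapes. In the input version the environment can arrange this. In the toss version it happens almost surely. So the value is $\mu^+$. □

### 4.2 A dichotomy for performance automata

We now remove the last hidden variable. An instance is *transparent* if every view is the whole program state, the scheduler is memoryless, and every program state without an active thread is bad. The last condition ensures that safe programs never terminate, so $W$ is never reset. Only the state of $W$ remains hidden.

**Theorem 3.** *Fix a strongly connected performance automaton $W$. In each of the three regimes, the resolution problem for transparent instances is*

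*(a) EXP-complete if $W$ is additive;*

*(b) NEXP-complete if $W$ is not additive.*

*Hardness in (b) holds for plain instances and every fixed fair memoryless scheduler. In case (b) and regimes Nd and Pr, there are moreover constants $\lambda$ and $\varepsilon>0$, depending only on $W$, for which it is NEXP-hard to distinguish value at most $\lambda$ from value at least $\lambda+\varepsilon$.*

The upper bound in (a) for regime Pr uses the following result, and nothing else in this paper depends on it.

**Theorem 4 ([14]).** *Consider a finite turn-based stochastic game with integer rewards and rational probabilities, of binary length $L$, whose payoff is the expected limit inferior of the average reward. Its vertices of nonnegative value can be computed deterministically in time $2^{O(\log^2(L+2))}$.*

We prove Theorem 3 in three lemmas.

**Lemma 3.** *Theorem 3(a) holds.*

*Proof.* A finite run of $W$ decomposes into cycles and one simple path. Its cost therefore differs from the sum of its prices $\ell(a)$ by at most a constant. So we may replace $W$ by $\ell$ without changing any mean cost.

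We obtain a perfect-information game of exponential size. In each step the scheduler selects a thread, the environment selects inputs, and the synthesizer selects an enabled transition. Resolutions correspond to memoryless strategies of the synthesizer.

Delete the vertices from which the scheduler and the environment together can force a bad state, treating every move of positive probability as available to them. A resolution is safe exactly when its plays avoid the deleted vertices. If the initial vertex is deleted, the value is $\infty$. Otherwise a mean-payoff game remains. Both players have optimal memoryless strategies in it [10], so its value is the value of the instance.

- In regime Nd the game is deterministic and its weights are fixed. It can be solved in time polynomial in its size [19].
- In regime Pr₀ it is an MDP, and the same bound holds [16].
- In regime Pr we apply Theorem 4 to the rewards $\lambda-\ell(a)$, scaled to integers, with the synthesizer as maximizer. Since $L=2^{\mathrm{poly}(n)}$, this takes exponential time. Without Theorem 4, guessing a memoryless strategy for either player gives NEXP ∩ coNEXP.

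For hardness, the program runs on $z^-$ and simulates an alternating polynomial-space machine. Existential moves are choices, and universal moves are inputs or tosses. It repeats the simulation on acceptance and escapes on rejection. If the machine accepts, a winning strategy that depends only on the machine configuration gives a resolution of value $\mu^-$. Otherwise every resolution escapes, under suitable inputs or almost surely, and has value $\mu^+$. If $\mu^-=\mu^+$, we declare escaping bad, so that this second value is $\infty$. □

For part (b), the automaton has to take over the role of `sgn`. The program will announce a bit $i$ by a word $u_i$, forget it, and then announce a bit $j$ by a word $v_j$. The next lemma provides words for which disagreement raises the mean cost. It uses words of minimal rank, a classical tool from the theory of finite semigroups.

**Lemma 4.** *Let $W$ be strongly connected and not additive. There are a state $p$, a rational $\lambda$, and nonempty words $u_0,u_1,v_0,v_1$ such that the words $b_{ij}=u_iv_j$ have the following properties.*

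*(i) Every word in $\{b_{00},b_{11}\}^\omega$ has mean cost $\lambda$ from $p$.*

*(ii) Let $N\ge0$. Let $(i_1,j_1),(i_2,j_2),\dots$ be independent, identically distributed pairs of bits with $\Pr[i_1\ne j_1]>0$, and put $R_k=b_{00}^N\,b_{i_kj_k}$. Then the mean cost of $R_1R_2\cdots$ from $p$ is almost surely equal to a constant greater than $\lambda$.*

*Proof.* Choose a word $e$ that minimizes $|Q\cdot e|$, and put $I=Q\cdot e$. Let $T$ be the set of words that permute $I$. Let $K\subseteq T$ be the set of words that fix every state of $I$. For any word $x$, define
$$C(x)=\frac1{|I|}\sum_{q\in I}c(q,x).$$
We use three facts.

1. *For every word $x$, we have $xe\in T$.* The set $I\cdot xe=Q\cdot exe$ is contained in $I$, and by minimality it has at least $|I|$ elements.
2. *For $p,p'\in I$ there is $t\in T$ with $p\cdot t=p'$.* Choose $q$ with $q\cdot e=p'$ and, by strong connectivity, $x$ with $p\cdot x=q$. Take $t=xe$.
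3. *For $x\in T$ and every word $y$, we have $C(xy)=C(x)+C(y)$.* This holds because $x$ permutes $I$.

**Case 1: for some $w\in K$, the cost $c(q,w)$ is not constant over $q\in I$.**

Let $p\in I$ minimize this cost. By Fact 2 there is $t\in T$ with $c(p\cdot t,w)>c(p,w)$. Choose $m\ge2$ with $t^m\in K$. Let $O=\{p\cdot t^r:r\ge0\}$, and let $C_O(x)$ be the average of $c(q,x)$ over $q\in O$. Then $d=C_O(w)-c(p,w)$ is positive. For an integer $M\geq1$, put
$$u_i=w^Mt^i,\qquad v_j=t^{m-j},\qquad \lambda=\frac{c(p,w^Mt^m)}{|w^Mt^m|}.$$
Thus $b_{ij}=w^Mt^{m+i-j}$. The words $b_{00}$ and $b_{11}$ are equal and label a cycle of mean $\lambda$ at $p$. This proves (i).

Since $w$ fixes every state of $O$,
$$C_O(b_{ij})-\lambda|b_{ij}|=Md+C_O(t^{m+i-j})-c(p,t^m)-\lambda(i-j)|t| .$$
The number $|\lambda|$ is at most the largest absolute cost in $W$, whatever $M$ is. So we can fix $M$ large enough that all four of these quantities are positive. As $b_{00}\in K$, it follows that $C_O(R_k)>\lambda|R_k|$ for every outcome.

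The word $R_k$ moves the state by $i_k-j_k$ positions along the cycle $O$. The states between successive words $R_k$ therefore form a random walk on this cycle. The walk is irreducible because a step of $+1$ or $-1$ has positive probability, and its stationary distribution is uniform. By the ergodic theorem for finite Markov chains, the mean cost is almost surely
$$\mathbb E[C_O(R_1)]\,/\,\mathbb E[|R_1|]>\lambda .$$
This proves (ii).

**Case 2: $c(q,w)=C(w)$ for all $w\in K$ and $q\in I$.**

We first show that there is a constant $\kappa$ with
$$|c(q,x)-C(x)|\le\kappa\qquad\text{for all }q\in I,\ x\in T. \tag{1}$$
For each permutation of $I$ induced by a word of $T$, fix a word of $T$ that induces its inverse; a suitable power will do. Let $x'$ be the word fixed for the permutation induced by $x$. Then $xx'\in K$, so
$$c(q,x)+c(q\cdot x,x')=C(xx')=C(x)+C(x').$$
Only finitely many words $x'$ occur, which gives (1).

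Next put $D(x)=C(xe)-C(e)$. We claim that
$$D(xy)\ne D(x)+D(y)\quad\text{for some words }x,y. \tag{2}$$
Suppose otherwise, and let $q\cdot w=q$. Choose $p\in I$ and a word $x$ with $p\cdot x=q$. By Fact 1 and (1), as $k\to\infty$,
$$k\,c(q,w)=c(p,xw^ke)+O(1)=D(xw^k)+O(1)=k\,D(w)+O(1).$$
So $c(q,w)=D(w)$, which is the sum of $D$ over the letters of $w$. Then $W$ is additive, a contradiction.

Take $x,y$ as in (2), so that $C(xye)+C(e)\ne C(xe)+C(ye)$. Let $f_0$ be the empty word and $f_1=x$. Name the words $e$ and $ye$ as $g_0$ and $g_1$, in the order for which
$$\Delta=C(f_0g_1)+C(f_1g_0)-C(f_0g_0)-C(f_1g_1)>0 .$$
All four words $f_ig_j$ lie in $T$, by Fact 1. We now pad them so that both diagonal entries are neutral and both other entries are expensive.

The ratio $C(z)/|z|$ is not constant on the nonempty words of $T$. Otherwise $D$ would be proportional to length, contrary to (2). Choose nonempty $z,z'\in T$ with $C(z)/|z|<C(z')/|z'|$. Choose a rational $\lambda$ strictly between these ratios and so close to the larger one that
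$$0<h<\Delta,\qquad\text{where }h=C(z')-\lambda|z'| .$$

Write $A(w)=C(w)-\lambda|w|$, and let $H$ be the set of values of $A$ on the nonempty words of $T$. By Fact 3, $H$ is closed under addition. It consists of rationals and contains elements of both signs. Hence it is a group. Indeed, for nonzero $\alpha\in H$ take $\beta\in H$ of opposite sign and positive integers $k,l$ with $k\alpha+l\beta=0$. Then $0\in H$ and $-\alpha=(k-1)\alpha+l\beta\in H$.

The numbers $h$ and $a_{ij}=A(f_ig_j)$ lie in $H$. Moreover $a_{01}+a_{10}-a_{00}-a_{11}=\Delta$, because the lengths cancel. Choose nonempty words $r_0,r_1,s_0,s_1\in T$ with
$$A(s_0)=0,\quad A(r_0)=-a_{00},\quad A(s_1)=h+a_{00}-a_{01},\quad A(r_1)=-a_{11}-A(s_1).$$
Put $u_i=r_if_i$ and $v_j=g_js_j$. Then $b_{ij}\in T$ and $A(b_{ij})=A(r_i)+a_{ij}+A(s_j)$. This gives
$$A(b_{00})=A(b_{11})=0,\qquad A(b_{01})=h>0,\qquad A(b_{10})=\Delta-h>0 .$$

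Let $p$ be any state of $I$. By (1) and Fact 3, the cost from $p$ of a finite product of words $b_{ij}$ is within $\kappa$ of $\lambda$ times its length plus the sum of the corresponding values $A(b_{ij})$. This proves (i). In (ii), the strong law of large numbers shows that the mean cost is almost surely
$$\lambda+\mathbb E[A(b_{i_1j_1})]\,/\,\mathbb E[|R_1|]>\lambda .\qquad\square$$

**Lemma 5.** *Theorem 3(b) holds, together with the additional hardness statements.*

*Proof.* Membership follows from Theorem 2. For hardness we reduce from succinct 3-SAT, with $p,\lambda,u_i,v_j$ as in Lemma 4. The program spells a word leading from $q_0$ to $p$ and then repeats the following round.

1. Execute Sample with carrier $b_{00}^2$.
2. Choose a literal $(x,i)$ of `cl`. Set `var` to $x$, clear `cl`, and spell $u_i$.
3. Choose a bit $j$. Clear `var` and spell $v_j$.

Step 2 has six transitions, one for each position and sign, guarded by the sign of the literal in that position. The chains that spell $u_0$ and $u_1$ all end at the single location of step 3. So at step 3 the program state records neither the clause nor $i$.

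The instance is plain and transparent. Each round spells $b_{00}^Nb_{ij}$, where $N=4$ in the input version and $N=2(|\texttt{cl}|+1)$ in the toss version.

Suppose that an assignment $\alpha$ satisfies the formula. Choose a literal true under $\alpha$ in step 2, and $j=\alpha(x)$ in step 3. Then $i=j$ in every round. By Lemma 4(i), this resolution has value $\lambda$.

Suppose that the formula is unsatisfiable, and fix any resolution. Let $\alpha(x)$ be the bit it chooses in step 3 when `var` is $x$ and all other variables are zero. Some consistent value of `cl` describes a clause falsified by $\alpha$. If this value is sampled and the inputs are zero in step 3, the round has $i\ne j$.

In the toss version, the scheduler is memoryless and all rounds start in the same program state. The pairs $(i,j)$ of successive rounds are therefore independent and identically distributed. By fairness, $i\ne j$ has positive probability. By Lemma 4(ii), the value of the resolution exceeds $\lambda$.

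In the input version, let the environment supply the falsified clause whenever Sample reads the inputs, and zero at all other steps. Every round then has the same pair $(i,j)$, with $i\ne j$. Lemma 4(ii), applied to this constant sequence with $N=4$, gives a mean cost $\lambda_{ij}>\lambda$ that does not depend on the formula. Take $\varepsilon=\min(\lambda_{01},\lambda_{10})-\lambda$. □

Lemmas 3 and 5 prove Theorem 3. Lemma 4 also sharpens the NP-completeness of the memoryless problem for limit-average objectives in [5, Theorem 4].

**Corollary 1.** *Fix a strongly connected $W$. Consider an explicit deterministic two-player game, or an explicit MDP, whose edges are labeled by $\Sigma$ and whose plays are evaluated by $W$. Deciding whether the minimizer has a pure strategy of value at most $\lambda$ that depends only on the current vertex is in P if $W$ is additive, and NP-complete otherwise.*

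*Proof.* If $W$ is additive, replace it by $\ell$ and apply [19] or [16]. In general, guess the strategy and evaluate the product with $W$.

For hardness, take a 3-CNF formula. An initial path takes $W$ to $p$ and ends at a hub, which is adversarial or uniformly random. Add a path spelling $b_{00}$ from the hub to each clause. For each literal $(x,i)$ of a clause, add a path spelling $u_i$ from that clause to $x$. From each variable, add paths spelling $v_0$ and $v_1$ back to the hub. The minimizer owns the clauses and the variables. The argument of Lemma 5 applies with $N=1$. □

## 5 Conclusion

**Summary.** The resolution problem of [5] is PSPACE-complete for nondeterministic schedulers and EXP-complete for probabilistic ones. The second bound drops to PSPACE for programs without inputs. Data-dependent choices make the problem NEXP-complete. For transparent instances over a fixed strongly connected automaton, additivity separates the EXP-complete cases from the NEXP-complete ones.

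**Future work.** The dichotomy does not cover automata that are not strongly connected, schedulers with hidden memory, or programs whose termination resets the automaton. It would also be useful to know which lower bounds survive when choices may only select locks and action labels are determined by the instructions.

## References

1. D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili, R. Rivest. Time-space trade-offs in population protocols. SODA, 2017.
2. S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.* 18, 1984.
3. D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* 27, 2002.
4. A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.* 6, 1977.
5. P. Černý, K. Chatterjee, T. Henzinger, A. Radhakrishna, R. Singh. Quantitative synthesis for concurrent programs. CAV, 2011. Theorem numbers refer to arXiv:1104.4306.
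6. P. Černý, E. Clarke, T. Henzinger, A. Radhakrishna, L. Ryzhyk, R. Samanta, T. Tarrach. Optimizing solution quality in synchronization synthesis. arXiv:1511.07163, 2015.
7. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
8. H. Gimbert. Pure stationary optimal strategies in Markov decision processes. STACS, 2007.
9. H. Gimbert, W. Zielonka. Games where you can play optimally without any memory. CONCUR, 2005.
10. T. Liggett, S. Lippman. Stochastic games with perfect information and time average payoff. *SIAM Review* 11, 1969.
11. M. Littman. Memoryless policies: theoretical limitations and practical results. Simulation of Adaptive Behavior, 1994.
12. M. Littman. Probabilistic propositional planning: representations and complexity. AAAI, 1997.
13. M. Littman, J. Goldsmith, M. Mundhenk. The computational complexity of probabilistic planning. *J. Artif. Intell. Res.* 9, 1998.
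14. OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, October 2026.
15. C. Papadimitriou. *Computational Complexity.* Addison-Wesley, 1994.
16. M. Puterman. *Markov Decision Processes.* Wiley, 1994.
17. J. Rintanen. Complexity of probabilistic planning under average rewards. IJCAI, 2001.
18. Y. Velner, K. Chatterjee, L. Doyen, T. Henzinger, A. Rabinovich, J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games. *Inf. Comput.* 241, 2015.
19. U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theor. Comput. Sci.* 158, 1996.
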